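# UNCERTAINTY QUANTIFICATION IN MANY DIMENSIONS: THE VOLUME COST OF LARGE BATCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much volume is lost when a confidence ellipsoid for a $d$-dimensional parameter is built from batches that each hold a fixed fraction $\beta$ of a simulation run. We study the Wiener limits of the overlapping batch ellipsoids OB-I and OB-II. Thus the run length tends to infinity first, and then $d\to\infty$ with $\beta$ and the confidence level fixed. The expected volume of OB-I is at least $e^{d/2-o(d)}$ times that of the oracle ellipsoid, which knows the covariance. This holds for any number, placement and nonnegative weighting of the equal-size batches, and for any unbiased linear center. It also holds for OB-II with equally spaced batches. Fully overlapping OB-I attains the bound, so the optimal inflation of the radius in this class is $\sqrt e$. We then show that OB-I does not dominate OB-II in expected volume, a question left open by Jeon, Chu, Pasupathy and Shashaani. Under full overlap, OB-II is exponentially larger than OB-I when $1/\beta$ is not an integer. When $1/\beta$ is an integer $k$, the ratio of their expected volumes is asymptotic to $C_k/\sqrt d$, with $C_k$ explicit.

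**Keywords:** output analysis, overlapping batches, confidence regions, expected volume, lower bounds

## 1. INTRODUCTION

A simulationist who estimates $d$ quantities from one run often wants a joint confidence region for them. Jeon, Chu, Pasupathy and Shashaani (2023) propose two such regions, OB-I and OB-II, built from estimates computed on overlapping batches. They recommend *large* batches, whose size is proportional to the run length, because these give better coverage in experiments. Their Remark 4 leaves open whether OB-I dominates OB-II in the quality of its inference.

Both regions have the correct limiting coverage, so it is natural to compare them by size. This paper asks how small a large batch region can be made, and which of the two is smaller.

### 1.1. Volume in the Large Batch Context

Let $\theta_n$ estimate $\theta\in\mathbb R^d$ from a run of length $n$, with asymptotic covariance $\Sigma\succ0$. Let $\theta_{1,n},\dots,\theta_{b_n,n}$ be the estimates from batches of size $m_n$, where $m_n/n\to\beta\in(0,1)$, and let $\bar\theta_n$ be their average. The ellipsoids of Jeon et al. are
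$$\{x: n(x-\hat\theta_n)^\intercal\Sigma_n^{-1}(x-\hat\theta_n)\le t^2\},\qquad \Sigma_n=\frac{m_n}{b_n}\sum_i(\theta_{i,n}-\hat\theta_n)(\theta_{i,n}-\hat\theta_n)^\intercal,$$
with $\hat\theta_n=\theta_n$ for OB-I and $\hat\theta_n=\bar\theta_n$ for OB-II. The critical value $t$ is chosen to give limiting coverage $1-\alpha$.

The *oracle* ellipsoid uses $\theta_n$, $\Sigma$ and the chi-square quantile $\chi^2_{d,1-\alpha}$. In the Wiener limit of their Theorems 5.1 and 5.2, the volume of a batch ellipsoid divided by the oracle's volume is a random variable $\mathcal V$ whose law does not involve $\Sigma$. All our results concern $\mathcal V$.

### 1.2. Related Work

Overlapping batches go back to Meketon and Schmeiser (1984). The scalar OB-I and OB-II limits are treated by Su et al. (2024). Glynn and Iglehart (1990) and Muñoz and Glynn (2001) show that standardized time series regions are larger in expectation than those of a consistent method. In our notation this is $\mathbb E\mathcal V\ge1$, and we know of no stronger lower bound covering all batch placements. He and Lam (2024) find the shortest scalar intervals for a fixed number of batch estimates, by a formula that accounts for their correlations. Zhu and Dong (2021) study volumes numerically for non-overlapping batches.

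Two of our tools adapt known ideas. Lemma 2.7 applies Gordon's (1988) escape argument to an elliptic cone; compare Amelunxen et al. (2014). The equation $N(z)=d$ that it produces is familiar from sketching and ridge regression (Dereziński et al., 2020; Cheng and Montanari, 2024). The proof of Theorem 4.2 borrows the subharmonicity argument of Herman (1983) and the quasi-momentum viewpoint of Marchenko and Ostrovskii (1975).

### 1.3. Summary of Insight and Contribution

Fix $\alpha$ and $\beta$. The contribution is threefold.

1. (lower bound) For OB-I with any placement and nonnegative weighting of equal-size batches, $\log\mathbb E\mathcal V\ge d/2-O(\sqrt d\log d)$. The design may depend on $d$. The same bound holds for OB-II with equally spaced batches (Theorem 4.1).
2. (sharpness) Fully overlapping OB-I attains the exponent $d/2$ for every $\beta$ (Theorem 5.1).
3. (OB-I versus OB-II) Under full overlap and for large $d$, OB-II has the smaller expected volume exactly when $1/\beta$ is an integer, and it then wins by a factor of order $\sqrt d$ (Theorems 5.1 and 5.2). For such $\beta$ it also wins when $d=1$ and $\alpha$ is small enough (Corollary 5.3).

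## 2. MATHEMATICAL PRELIMINARIES

### 2.1. Notation

(i) $W$ is a standard $d$-dimensional Wiener process on $[0,1]$, $Z=W(1)$, and $B(t)=W(t)-tZ$. The bridge $B$ is independent of $Z$.

(ii) Write $1/\beta=k+f$ with $k$ an integer and $0\le f<1$. Put
$$\eta(\beta)=\frac{f(1-f)}{k(k+1)},\qquad g_\beta=\begin{cases}\beta\min(f,1-f),&f>0,\\ \beta/2,&f=0.\end{cases}$$

(iii) $\Lambda_j$ is the Laplacian of the path on $j$ vertices, and $s_j=\operatorname{tr}\Lambda_j^{1/2}=\sum_{i<j}2\sin(i\pi/2j)$.

(iv) An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-p})$ for every $p$.

(v) $\omega(S)=\mathbb E\max_{x\in S}\langle x,\xi\rangle$, with $\xi$ standard normal, is the Gaussian width of $S$.

### 2.2. Definitions

**Definition 2.1 (Design).** A *design* is a probability measure $\nu$ on $[0,1-\beta]$, which gives the starting points and weights of the batches. Put $X_u=B(u+\beta)-B(u)$ and $v=\int X_u\,\nu(du)$. The Studentizing matrices and centers of the two methods are
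$$Q_{\rm I}=\int X_uX_u^\intercal\,\nu(du),\quad V_{\rm I}=Z;\qquad Q_{\rm II}=Q_{\rm I}-vv^\intercal,\quad V_{\rm II}=Z+v/\beta.$$
An *unbiased linear center* is any $V=\int\ell\,dW$ with $\ell\in L^2[0,1]$ deterministic and $\int\ell=1$.

For the designs of Jeon et al., $Q_{\rm I}/\beta$ and $Q_{\rm II}/\beta$ are their $\chi^2_{\rm OB\text{-}I}$ and $\chi^2_{\rm OB\text{-}II}$. The scalar factor does not affect the region.

**Definition 2.2 (Relative Volume).** Given $(V,Q)$, let $U=V^\intercal Q^{-1}V$ and let $q$ be the $(1-\alpha)$-quantile of $U$. Then
$$\mathcal V=\big(q/\chi^2_{d,1-\alpha}\big)^{d/2}\sqrt{\det Q}.$$

**Definition 2.3 (Spectral Functions).** For a self-adjoint trace class operator $\mathcal K=\sum\lambda_i\,\phi_i\otimes\phi_i$ on $L^2[0,1]$, put $Q[\mathcal K]=\sum\lambda_i\xi_i\xi_i^\intercal$. Here the $\xi_i=\int\phi_i\,dW$ are independent standard normal vectors, and $Q[\cdot]$ is linear. When $\lambda_1\ge\lambda_2\ge\dots\ge0$, put
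$$D(z)=\prod_i(1+z\lambda_i)=\sum_j\sigma_jz^j,\qquad N(z)=\sum_i\frac{z\lambda_i}{1+z\lambda_i}.$$

Let $\psi_u=\mathbb I_{[u,u+\beta]}-\beta$ and $\bar\psi=\int\psi_u\,\nu(du)$. The operators of the two methods are
$$\mathcal K_{\rm I}=\int\psi_u\otimes\psi_u\,\nu(du),\qquad \mathcal K_{\rm II}=\mathcal K_{\rm I}-\bar\psi\otimes\bar\psi.$$
Both annihilate constants, and their eigenvalues interlace:
$$\lambda^{\rm I}_{i+1}\le\lambda^{\rm II}_i\le\lambda^{\rm I}_i.\tag{1}$$
Since $u\mapsto\psi_u$ is continuous, both operators are continuous in trace norm under weak convergence of $\nu$.

### 2.3. Assumptions

**Assumption 1 (Nondegeneracy).** The operator $\mathcal K$ has rank at least $d$.

This says that $Q$ is almost surely invertible. Without it the ellipsoid is not defined.

### 2.4. Useful Results

**Theorem 2.4 (Gordon, 1985).** Let $G$ be a standard normal matrix and let $S_1,S_2$ be compact subsets of the appropriate unit spheres. Then $m=\min_{x\in S_1}\max_{y\in S_2}x^\intercal Gy$ satisfies $\mathbb Em\ge\omega(S_2)-\omega(S_1)$. Hence, by Gaussian concentration,
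$$P(m\le0)\le\exp\{-\tfrac12(\omega(S_2)-\omega(S_1))_+^2\}.$$

**Theorem 2.5 (Anderson, 1955).** If $C$ is convex and symmetric, then $P(Z+x\in C)\le P(Z\in C)$ for all $x$.

**Lemma 2.6 (Determinants).** Suppose Assumption 1 holds. Let $Q^{(j)}$ be the leading $j\times j$ block of $Q$, and put $\Xi_j=\log\big(\det Q^{(j)}/(j!\,\sigma_j)\big)$ for $j\le d$. Then $\mathbb Ee^{\Xi_j}=1$ and $\mathbb E\Xi_j\ge-2\log(ed)$. Consequently $\mathbb E|\Xi_j|\le2+2\log(ed)$, and
$$(ed)^{-1}\sqrt{d!\,\sigma_d}\le\mathbb E\sqrt{\det Q}\le\sqrt{d!\,\sigma_d}.\tag{2}$$

*Proof.* By the Cauchy–Binet formula, $\det Q^{(j)}/\sigma_j$ is a convex combination of variables each distributed as a product of independent $\chi_1^2,\dots,\chi^2_j$. Such a product has mean $j!$. The bound on $\mathbb E\Xi_j$ follows from concavity of the logarithm and $\mathbb E\log\chi_i^2\ge\log i-2/i$. The rest follows from $x_+\le e^x$ and Jensen's inequality. ∎

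**Lemma 2.7 (Critical Values).** Let $Q=Q[\mathcal K]$ with $\mathcal K\succeq0$, and let $V=\int\ell\,dW$ with $\ell\neq0$. Let $\tau\ge0$ be such that $Q+\tau I$ is almost surely invertible, and set $U=V^\intercal(Q+\tau I)^{-1}V$. For $z>0$ put
$$h(z)=z\langle\ell,(I+z\mathcal K)^{-1}\ell\rangle,\qquad \delta=\sqrt{N(z)+\tau z}-\sqrt d.$$
Then
$$P(U<h(z))\le e^{-(-\delta-3)_+^2/2},\qquad P(U>h(z))\le e^{-(\delta-3)_+^2/2}.$$

*Proof.* Take $\tau=0$ first. The operator $\mathcal M=z\mathcal K-(z/h(z))\,\ell\otimes\ell$ has the eigenvalue $-1$, with eigenvector $(I+z\mathcal K)^{-1}\ell$. Its other eigenvalues satisfy $z\lambda_{i+1}\le\mu_i\le z\lambda_i$. Since $U\le h(z)$ is equivalent to $Q[\mathcal M]\succeq0$,
$$\{U\le h(z)\}=\Big\{\xi_0\xi_0^\intercal\preceq\sum_{i\ge1}\mu_i\xi_i\xi_i^\intercal\Big\},\tag{3}$$
where the $\xi_i$ now come from the eigenvectors of $\mathcal M$.

Suppose that $\mathcal K$ is positive definite on a finite-dimensional space containing $\ell$. Let $G$ have rows $\xi_0^\intercal,\xi_1^\intercal,\dots$, and let
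$$S=\Big\{x:\|x\|=1,\ x_0\ge\big(\textstyle\sum_{i\ge1}x_i^2/\mu_i\big)^{1/2}\Big\}.$$
On the event (3), $\xi_0=\sum y_i\xi_i$ for some $y$ with $\sum y_i^2/\mu_i\le1$. Hence $G^\intercal x=0$ for some $x\in S$, and $\min_{x\in S}\max_{\|y\|=1}x^\intercal Gy\le0$.

Off that event, some unit vector $y$ has $\langle\xi_0,y\rangle<-(\sum\mu_i\langle\xi_i,y\rangle^2)^{1/2}$. Hence $\min_{\|y\|=1}\max_{x\in S}x^\intercal Gy\le0$.

Deleting the coordinate $x_0$ maps $S$ onto the ellipsoid with squared semi-axes $\mu_i/(1+\mu_i)$. Their sum $\tilde N$ lies in $[N(z)-1,N(z)]$. The support function of this ellipsoid at a standard normal vector is 1-Lipschitz and has second moment $\tilde N$. By the Gaussian Poincaré inequality, its mean lies in $[\sqrt{\tilde N}-1,\sqrt{\tilde N}]$. The coordinate $x_0$ changes the width by at most 1, so
$$\sqrt{N(z)}-3\le\omega(S)\le\sqrt{N(z)}+1.$$
The unit sphere of $\mathbb R^d$ has width in $[\sqrt d-1,\sqrt d]$. Theorem 2.4 now gives both bounds.

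In general, keep the first $p$ eigenvalues and restrict to the span of their eigenfunctions and $\ell$. Adjoin $p$ independent coordinates with eigenvalue $\tau/p$, and add $p^{-2}$ to all eigenvalues. As $p\to\infty$, the matrix converges in probability to $Q+\tau I$, and the two functions converge to $N(z)+\tau z$ and $h(z)$. The bounds concern strict inequalities, so they pass to the limit. ∎

## 3. EXAMPLE BATCH DESIGNS

**Example I (Equal Spacing).** The design $\nu_b$ is uniform on $b\ge2$ equally spaced points from $0$ to $1-\beta$. When $\beta=1/k$ and $b=k$, the batches do not overlap and Assumption 1 requires $k>d$.

**Example II (Full Overlap).** The design $\nu_\infty$ is uniform on $[0,1-\beta]$. Assumption 1 holds in every dimension, by Lemma 5.4. Examples I and II are the designs of Jeon et al.

**Example III (Uneven Designs).** One may also cluster batches on many scales, weight them unequally, and tune these choices to $d$. The next section shows that this cannot improve the exponent for OB-I.

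## 4. A LOWER BOUND ON THE VOLUME OF LARGE BATCH REGIONS

**Theorem 4.1 (Lower Bound).** For each $\alpha\in(0,1)$ there is a constant $c_\alpha$ with the following property. Let $d\ge c_\alpha$ and $\beta\in(0,1)$, and let $V$ be any unbiased linear center. Suppose Assumption 1 holds, and that either

(i) $Q=Q_{\rm I}$, with an arbitrary design; or

(ii) $Q=Q_{\rm II}$, with the design $\nu_b$ for some $b\le\infty$.

Then
$$\log\mathbb E\mathcal V\ \ge\ \mathbb E\log\mathcal V\ \ge\ \frac d2-\frac6{g_\beta}-c_\alpha\sqrt d\log d.$$

Three observations are in order.

1. Lemma 2.6 gives $\log\mathcal V=\log\mathbb E\mathcal V+O_P(\log d)$. The bound therefore describes typical regions too.
2. For $\beta=1/k$ the middle term is $12k$. In that case, avoiding an exponential loss requires $k$ to be at least of order $d$, which is also the order that non-overlapping batches require.
3. For the sample mean of iid Gaussian vectors, the variables of Definition 2.1 are exact at finite $n$. The theorem is then a finite-sample bound.

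The exponent comes from the following deterministic inequality, which involves no dimension.

**Theorem 4.2 (Spectral Inequality).** For every design and every $z>0$,
$$\log D_{\rm I}(z)\ge2N_{\rm I}(z)-10/g_\beta.$$

An arbitrary spectrum satisfies only $\log D\ge N$. The extra factor 2 is a property of equal-size contiguous batches.

### 4.1. Proofs of Theorem 4.1 and Theorem 4.2

*Proof of Theorem 4.2.* By continuity, assume that $\nu$ has finite support. Write $g=g_\beta$. We embed $D_{\rm I}$ in a family of determinants indexed by an angle, prove the inequality on average over the angle, and then return to $D_{\rm I}$.

*Step 1: the family.* Put $r=f\beta$ if $f>0$ and $r=\beta/2$ if $f=0$. Let $\Psi$ be piecewise linear with $\Psi(j\beta)=2j$ and $\Psi(j\beta+r)=2j+1$. Then $\Psi$ is strictly increasing and $(1/g)$-Lipschitz, $\Psi(t+\beta)=\Psi(t)+2$, and $p=\Psi(1)$ is an integer.

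Take a grid $0=t_0<\dots<t_J=1$ with $J\ge3$. Let it contain all $j\beta\le1$, and contain $u$ and $u+\beta$ for every $u\in\operatorname{supp}\nu$. Put $\delta_j=t_j-t_{j-1}$ and $\gamma_j=\Psi(t_j)-\Psi(t_{j-1})$. On complex grid functions with $F(0)=F(1)$, define the Hermitian forms
$$\mathcal L_\vartheta(F)=\sum_{j=1}^J\frac{|F(t_j)-e^{\mathrm i\vartheta\gamma_j}F(t_{j-1})|^2}{\delta_j},\qquad\mathcal C(F)=\int|F(u+\beta)-F(u)|^2\,\nu(du).$$
Set $\Pi(z,\vartheta)=\big(\prod_j\delta_j\big)\det(\mathcal L_\vartheta+z\mathcal C)$.

On the subspace $\{F(0)=0\}$, the form $\mathcal L_0$ is the inverse covariance of a scalar Brownian bridge on the grid, and its determinant is $\prod\delta_j^{-1}$. The nonzero $\lambda_i^{\rm I}$ are the nonzero eigenvalues of $\mathcal C$ relative to $\mathcal L_0$ on this subspace.

*Step 2: the averaged inequality.* Rescaling $F(t_j)$ by $e^{\mathrm i\vartheta\Psi(t_j)}$ for $j<J$ makes every phase in the matrix an integer multiple of $\vartheta$. So $\Pi(z,\cdot)$ is a trigonometric polynomial.

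Now expand the determinant in the original coordinates. Its largest frequency is $\sum\gamma_j=p$, and only the product of the $J$ entries $-e^{\mathrm i\vartheta\gamma_j}/\delta_j$ attains it. The leading coefficient of $\Pi(z,\cdot)$ is therefore $-1$, whatever $z$ is. Jensen's formula gives
$$\Gamma(z):=\frac1{2\pi}\int_{-\pi}^{\pi}\log|\Pi(z,\vartheta)|\,d\vartheta\ge0\qquad\text{for all real }z.\tag{4}$$
Also $\Pi(0,\vartheta)=2-2\cos p\vartheta$, so $\Gamma(0)=0$.

For all but finitely many $\vartheta\in[-\pi,\pi]$, we have $\Pi(z,\vartheta)=\Pi(0,\vartheta)\prod_i(1+z\lambda_i(\vartheta))$. Here $\lambda_i(\vartheta)\ge0$ are the eigenvalues of $\mathcal C$ relative to $\mathcal L_\vartheta$. Let $N_\vartheta$ be the function $N$ of this spectrum.

For $x\ge0$ and $y>0$, Poisson's formula gives
$$\frac{\log(1+xy^2)}y=\frac1\pi\int_{\mathbb R}\frac{\log|1-xt^2|}{y^2+t^2}\,dt.$$
Differentiating at $y=1$ yields
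$$\log(1+x)-\frac{2x}{1+x}=\frac2\pi\int_{\mathbb R}\frac{\log|1-xt^2|}{(1+t^2)^2}\,dt.$$
Take $x=z\lambda_i(\vartheta)$, sum over $i$, and average over $\vartheta$. Fubini's theorem applies because $\log|\Pi(-zt^2,\vartheta)|\le C\log(2+t^2)$. By (4),
$$\Gamma(z)-\frac1\pi\int_{-\pi}^\pi N_\vartheta(z)\,d\vartheta=\frac2\pi\int_{\mathbb R}\frac{\Gamma(-zt^2)}{(1+t^2)^2}\,dt\ge0.\tag{5}$$

*Step 3: comparing $N_\vartheta$ with $N_{\rm I}$.* The functions that vanish at every $j\beta$ have codimension at most $k$ in $\{F(0)=0\}$. Multiply such a function by $\exp\{\mathrm i\vartheta(\Psi(t)-2\lfloor t/\beta\rfloor)\}$. This factor has period $\beta$, so $\mathcal C$ is preserved. Its jumps occur at zeros of $F$, so $\mathcal L_0$ is carried to $\mathcal L_\vartheta$. The min–max principle gives $\lambda_i(\vartheta)\ge\lambda^{\rm I}_{i+k}$. Hence
$$N_\vartheta(z)\ge N_{\rm I}(z)-k.\tag{6}$$

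*Step 4: comparing $\Gamma$ with $\log D_{\rm I}$.* Let $z>0$. By log-concavity, the determinant of a positive semidefinite Hermitian matrix is at most that of its real part. For real $F$ and $|\vartheta|\le\pi$, the bound $2(1-\cos x)\le x^2$ gives
$$\mathcal L_\vartheta(F)\le\mathcal L_0(F)+\frac{\pi^2}{g^2}\mathcal I(F),\qquad\mathcal I(F):=\sum_j\delta_j\frac{F(t_j)^2+F(t_{j-1})^2}2.$$
Write $F=c+F^\circ$ with $F^\circ(0)=0$. This change of variables has determinant 1. With $\kappa=\sqrt2\pi/g$,
$$(\mathcal L_\vartheta+z\mathcal C)(F)\le\kappa^2c^2+(\mathcal L_0+z\mathcal C+\kappa^2\mathcal I)(F^\circ).$$
Taking determinants and using $\mathcal L_0+z\mathcal C\succeq\mathcal L_0$, we obtain
$$\Pi(z,\vartheta)\le\kappa^2D_{\rm I}(z)\det(I+\kappa^2\mathcal L_0^{-1}\mathcal I),$$
where the last determinant is taken on $\{F(0)=0\}$. It equals $(\mathbb Ee^{-\kappa^2\mathcal I(B_1)/2})^{-2}$ for a scalar bridge $B_1$. As the mesh shrinks, it tends to $\prod_i(1+\kappa^2/\pi^2i^2)=\sinh(\kappa)/\kappa<e^\kappa$.

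Choose the grid fine enough. Since $\kappa^2\le e^\kappa$, we get $\Gamma(z)\le\log D_{\rm I}(z)+2\kappa$. Combine this with (5) and (6), and note that $2\kappa+2k\le10/g$. ∎

*Proof of Theorem 4.1.* Constants in this proof depend only on $\alpha$. Both $V-Z$ and $Q$ are functions of the bridge. By Theorem 2.5, $q\ge q_0$, where $q_0$ is the $(1-\alpha)$-quantile of $U_0=Z^\intercal Q^{-1}Z$. Lemma 2.6, together with $d!\ge(d/e)^d$ and $\chi^2_{d,1-\alpha}\le d+O(\sqrt d)$, gives
$$2\,\mathbb E\log\mathcal V\ge\log(q_0^d\sigma_d)-d-O(\sqrt d).\tag{7}$$

We use two lower bounds on $q_0$. First, fix $c>3$ with $e^{-(c-3)^2/2}<1-\alpha$, and choose $z$ with $\sqrt{N(z)}=\sqrt d-c$. Lemma 2.7 with $\ell\equiv1$ has $h(z)=z$, so $q_0\ge z$.

Second, by rotation invariance, $U_0$ has the law of $\|Z\|^2\det Q^{(d-1)}/\det Q$. The logarithm of this variable is
$$\log(\sigma_{d-1}/\sigma_d)+\log(\|Z\|^2/d)+\Xi_{d-1}-\Xi_d.$$
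Lemma 2.6 and Markov's inequality give $q_0\ge d^{-c'}\sigma_{d-1}/\sigma_d$ for a constant $c'$.

The numbers $\sigma_jz^j/D(z)$ form the law of a sum of independent Bernoulli variables, with mean $N(z)$ and variance at most $d$. By Chebyshev's inequality, some $j\le d$ with $d-j=O(\sqrt d)$ has $\sigma_jz^j\ge D(z)/(7\sqrt d)$. Newton's inequalities show that $\sigma_i/\sigma_{i-1}$ is nonincreasing in $i$. Therefore
$$q_0^d\sigma_d\ge q_0^j\sigma_j\,(q_0\sigma_d/\sigma_{d-1})^{d-j}\ge z^j\sigma_j\,d^{-c'(d-j)}.$$
Substituting in (7),
$$2\,\mathbb E\log\mathcal V\ge\log D(z)-d-O(\sqrt d\log d).\tag{8}$$
Since $N(z)=d-O(\sqrt d)$, Theorem 4.2 completes case (i).

In case (ii), (1) and Theorem 4.2 give
$$\log D_{\rm II}(z)\ge2N_{\rm II}(z)-10/g_\beta-\log(1+z\lambda_1^{\rm I}).\tag{9}$$
It remains to bound the last term. Let $b<\infty$; Assumption 1 forces $b>d$. For $y$ supported on $[0,1-\beta]$, telescoping over at most $k$ shifts gives $\|y\|\le k\|y(\cdot-\beta)-y\|$. Apply this to step functions. It shows that the $b-1$ successive differences of one coordinate of $X_u$ have covariance at least $\frac{1-\beta}{(b-1)k^2}I$.

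The empirical variance of the $b$ values is a quadratic form in these differences. Its eigenvalues are $(4b\sin^2(i\pi/2b))^{-1}\ge b/(\pi i)^2$ for $i<b$. Hence $\lambda_d^{\rm II}\ge(1-\beta)/(\pi kd)^2$, and this extends to $b=\infty$ by continuity.

Now $1\le d-N_{\rm II}(z)\le d/(z\lambda_d^{\rm II})$, and $\lambda_1^{\rm I}\le\operatorname{tr}\mathcal K_{\rm I}=\beta(1-\beta)$. So $z\lambda_1^{\rm I}\le\pi^2kd^3$. Since $\log k\le1/g_\beta$, (8) and (9) complete the proof. ∎

## 5. OB-I VERSUS OB-II UNDER FULL OVERLAP

Throughout this section $\nu=\nu_\infty$, and each method uses its own center from Definition 2.1. Constants may depend on $\alpha$ and $\beta$.

**Theorem 5.1 (Exponential Rates).** For fixed $\alpha,\beta\in(0,1)$, as $d\to\infty$,
$$(\mathbb E\mathcal V_{\rm I})^{1/d}\to\sqrt e,\qquad(\mathbb E\mathcal V_{\rm II})^{1/d}\to\sqrt{e\,(1+\eta(\beta))}.$$

The two rates agree exactly when $1/\beta$ is an integer. To resolve that case, define
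$$M_k=\min_{x\in\mathbb R^{k-1}}\Big\{\big\langle(0,x),\Lambda_k^{1/2}(0,x)\big\rangle+\big\langle(x,k),\Lambda_k^{1/2}(x,k)\big\rangle\Big\}.$$
It is positive for $k\ge2$, because $(0,x)$ and $(x,k)$ cannot both be constant vectors.

**Theorem 5.2 (Reversal).** Let $\beta=1/k$ for an integer $k\ge2$, and fix $\alpha\in(0,1)$. As $d\to\infty$,
$$\sqrt d\;\frac{\mathbb E\mathcal V_{\rm II}}{\mathbb E\mathcal V_{\rm I}}\to C_k:=\sqrt{\frac{M_ks_k}{2(k-1)}}\,\exp\Big(\frac12+\frac{ks_k}{4M_k}\Big).$$
Moreover, $\sqrt d\,\mathcal V_{\rm II}/\mathcal V_{\rm I}\to C_k$ in probability when both regions use the same Wiener path.

Some values follow. The experiments of Jeon et al. use the batch fraction $1/5$.

| $\beta$ | $2/3$ | $1/2$ | $1/3$ | $3/10$ | $1/5$ |
|---|---|---|---|---|---|
| $\mathbb E\mathcal V_{\rm II}/\mathbb E\mathcal V_{\rm I}$ as $d\to\infty$ | $(9/8)^{d/2+o(d)}$ | $e/\sqrt d$ | $\approx4.6/\sqrt d$ | $(55/54)^{d/2+o(d)}$ | $\approx8.4/\sqrt d$ |

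Two observations explain the dichotomy.

1. OB-II removes the direction $v$ from the Studentizing matrix, which saves volume. It also moves the center by $v/\beta$, which raises the critical value.
2. If $1/\beta$ is not an integer, some bridge path of finite energy makes all batch errors equal to one nonzero constant. OB-II cannot detect this error, and its critical value pays a constant factor. If $1/\beta=k$, no such path exists, because the errors of the $k$ abutting batches sum to zero.

The same mechanism affects intervals.

**Corollary 5.3 (Scalar Case).** Let $d=1$. As $\alpha\downarrow0$,
$$\frac{\mathbb E\mathcal V_{\rm II}}{\mathbb E\mathcal V_{\rm I}}\to\sqrt{1+\eta(\beta)}\;\frac{\mathbb E\sqrt{Q_{\rm II}}}{\mathbb E\sqrt{Q_{\rm I}}}.$$
If $1/\beta$ is an integer, the OB-II interval has the shorter expected length for all sufficiently small $\alpha$.

### 5.1. Proofs of Theorem 5.1, Theorem 5.2 and Corollary 5.3

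Define $A:L^2[0,1]\to L^2(\nu)$ by $(A\phi)(u)=\langle\psi_u,\phi\rangle$. Then $\mathcal K_{\rm I}=A^*A$ and $\bar\psi=A^*1$. Put
$$\rho(z)=\langle1,(I+zAA^*)^{-1}1\rangle=\min_\phi\big\{\|1-A\phi\|^2+\|\phi\|^2/z\big\}.$$
Since $z\langle\bar\psi,(I+z\mathcal K_{\rm I})^{-1}\bar\psi\rangle=1-\rho(z)$, the Sherman–Morrison formula gives
$$z\langle\bar\psi,(I+z\mathcal K_{\rm II})^{-1}\bar\psi\rangle=\rho(z)^{-1}-1.\tag{10}$$
The OB-II center has $\ell=1+\bar\psi/\beta$, and $\bar\psi$ is orthogonal to constants. So the functions $h$ of Lemma 2.7 are
$$h_{\rm I}(z)=z,\qquad h_{\rm II}(z)=z+\beta^{-2}\big(\rho(z)^{-1}-1\big).$$

**Lemma 5.4.** Put $L=\beta\big(fs_{k+1}+(1-f)s_k\big)/\sqrt{1-\beta}>0$. The following hold as $z\to\infty$.

(a) For both methods, $N(z)=\tfrac L2\sqrt z+O(1)$ and $\log D(z)=L\sqrt z+O(\log z)$. Also $\lambda_i\ge c/i^2$ for some $c>0$.

(b) If $f=0$, then $\rho(z)=M_k\big((1-\beta)z\big)^{-1/2}\big(1+O(e^{-c\sqrt z})\big)$ for some $c>0$.

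(c) For every $\beta$, $h_{\rm II}(z)/z\to1+\eta(\beta)$.

*Proof.* (a) The nonzero $\lambda_i^{\rm I}$ are the nonzero eigenvalues of $\mathcal C(F)=\int(F(u+\beta)-F(u))^2\,\nu(du)$ relative to $\int F'^2$ on $H_0^1[0,1]$. Require $F$ to vanish at all points $j\beta$ and $(j+f)\beta$. This restriction has finite codimension, so it shifts the eigenvalue indices by a bounded amount.

In terms of the vector $(F(t+j\beta))_j$, the restricted problem splits into two Dirichlet problems. One has length $f\beta$ and matrix $\Lambda_{k+1}/(1-\beta)$. The other has length $(1-f)\beta$ and matrix $\Lambda_k/(1-\beta)$. A Laplacian eigenvalue $\mu$ on length $l$ contributes the eigenvalues $\mu l^2/((1-\beta)\pi^2i^2)$, $i\ge1$.

The claims follow from $\sum_ix^2/(x^2+\pi^2i^2)=x/2+O(1)$, the identity $\log D(z)=\int_0^zN(t)\,dt/t$, and (1).

(b) In the minimum defining $\rho$, we may take $\phi=F'$ with $F\in H_0^1$. Put $H(t)=kt-F(t)$ and $\mathbf H(t)=(H(t+j\beta))_{j=0}^{k-1}$. Then
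$$\rho(z)+\frac{k^2}z=\min\int_0^\beta\Big(\frac{\mathbf H^\intercal\Lambda_k\mathbf H}{1-\beta}+\frac{\|\mathbf H'\|^2}z\Big)dt,$$
where $\mathbf H(0)=(0,x)$, $\mathbf H(\beta)=(x,k)$, and $x$ is free.

Diagonalize $\Lambda_k$. The zero mode increases by $\sqrt k$ over $[0,\beta]$, so it costs exactly $k^2/z$. A mode with eigenvalue $\mu>0$ and end values $y_0,y_1$ costs
$$\frac\gamma z\cdot\frac{(y_0^2+y_1^2)\cosh\gamma\beta-2y_0y_1}{\sinh\gamma\beta},\qquad\gamma=\sqrt{\frac{z\mu}{1-\beta}}.$$
This equals $(\gamma/z)(y_0^2+y_1^2)(1+O(e^{-\gamma\beta}))$, uniformly in the end values. Sum over the modes and minimize over $x$.

(c) For $f=0$, use (b). For $f>0$, $z\rho(z)$ increases to $\min\{\|\phi\|^2:A\phi=1\}$. A mean-zero solution of $A\phi=1$ is precisely a function of period $\beta$ with $\int_0^{f\beta}\phi=-k$ and $\int_{f\beta}^\beta\phi=k+1$. The smallest one is constant on each of these two pieces. Its squared norm is
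$$\frac{(k+1)k^2}{f\beta}+\frac{k(k+1)^2}{(1-f)\beta}=\frac1{\beta^2\eta(\beta)}.\qquad∎$$

*Proof of Theorem 5.1.* Put $z_d=4d^2/L^2$. Lemmas 2.7 and 5.4 give
$$q_{\rm I}=z_d\big(1+O(d^{-1/2})\big),\quad U_{\rm I}=z_d\big(1+O_P(d^{-1/2})\big),\quad q_{\rm II}\sim(1+\eta(\beta))z_d.\tag{11}$$
Also $\sigma_dz_d^d\le D(z_d)=e^{2d+O(\log d)}$. By (2) and Stirling's formula, $\log\mathbb E\mathcal V_{\rm I}\le d/2+O(\sqrt d)$. Theorem 4.1 gives the matching lower bound.

The same argument applies to the region with matrix $Q_{\rm II}$ and center $Z$. Its quantile is $q'\sim z_d$, and its relative volume satisfies $\log\mathbb E\mathcal V'=d/2+o(d)$. Finally, $\mathcal V_{\rm II}=(q_{\rm II}/q')^{d/2}\mathcal V'$. ∎

*Proof of Theorem 5.2.* Write $Q=Q_{\rm I}$ and $w=Q^{-1}v$. Put $\hat\rho_\tau=1-v^\intercal(Q+\tau I)^{-1}v$. Rank-one update formulas give
$$\det Q_{\rm II}=\hat\rho_0\det Q,\qquad U_{\rm II}=U_{\rm I}+\frac{(w^\intercal Z+k)^2}{\hat\rho_0}-k^2.\tag{12}$$
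Here $L=s_k/\sqrt{k(k-1)}$. Set $a=M_ks_k/(2(k-1))$.

*Step 1: the size of $\hat\rho_0$ and $w$.* We have $\hat\rho_\tau^{-1}-1=v^\intercal(Q_{\rm II}+\tau I)^{-1}v$. Apply Lemma 2.7 with $\mathcal K_{\rm II}$ and $\ell=\bar\psi$, and use (10). W.o.p., $\hat\rho_\tau$ lies between the values of $\rho$ at the two solutions of
$$\sqrt{N_{\rm II}(z)+\tau z}=\sqrt d\pm\log d.$$
For $\tau\in\{0,d^{-5/4}\}$, both solutions satisfy $\sqrt z=(2d/L)\big(1-4\tau d/L^2+O(d^{-1/2}\log d)\big)$. By Lemma 5.4(b), w.o.p.,
$$d\hat\rho_\tau=a\,(1+4\tau d/L^2)+O(d^{-1/2}\log d).\tag{13}$$

Next, $Q\succeq\lambda_{4d}\sum_{i\le4d}\xi_i\xi_i^\intercal$. The smallest singular value of a $4d\times d$ standard normal matrix exceeds $\sqrt d/2$ w.o.p. So $\|Q^{-1}\|=O(d)$ w.o.p. The resolvent identity gives
$$\frac{\|w\|^2}{1+\tau\|Q^{-1}\|}\le\frac{\hat\rho_\tau-\hat\rho_0}\tau\le\|w\|^2.$$
Taking $\tau=d^{-5/4}$ and using (13), w.o.p.,
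$$\|w\|^2=4a/L^2+O(d^{-1/4}\log d).\tag{14}$$

*Step 2: the difference of the critical values.* We need $q_{\rm II}-q_{\rm I}$ to within $o(d)$, although $U_{\rm I}$ fluctuates on the larger scale $d^{3/2}$.

Write $Z=\sqrt R\,\Theta$ with $R=\|Z\|^2$. Then $R$, $\Theta$ and $(Q,v)$ are independent. Put $\bar w=w/\|w\|$, $\zeta=\sqrt d\,\bar w^\intercal\Theta$, and
$$\Delta=a^{-1}\big(2\sqrt a\,\zeta/L+k\big)^2\,\mathbb I\{|\zeta|\le\log d\}.$$
Then $\mathbb E\Delta^2=O(1)$ and $\mathbb E\Delta\to s_*:=4/L^2+k^2/a$. W.o.p., $|\zeta|\le\log d$ and $|R/d-1|\le d^{-1/3}$. So by (12)–(14), w.o.p.,
$$|U_{\rm II}-U_{\rm I}-d\Delta|\le d^{0.9}.\tag{15}$$

Let $F_d$ be the distribution function of $\sqrt{d/2}\log(R/d)$. By Stirling's formula, its density converges uniformly to the standard normal density $\varphi$. Put
$$T=\sqrt{d/2}\,\log\frac{q_{\rm I}}{d\,\Theta^\intercal Q^{-1}\Theta},$$
which is tight by (11). Fix $s\in\mathbb R$ and condition on everything except $R$. Since $P(U_{\rm I}\le q_{\rm I})=1-\alpha$,
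$$\begin{aligned}&P(U_{\rm I}+d\Delta\le q_{\rm I}+sd)-(1-\alpha)\\&\quad=\mathbb E\Big[F_d\Big(T+\sqrt{d/2}\,\log\big(1+d(s-\Delta)/q_{\rm I}\big)\Big)-F_d(T)\Big]\\&\quad=\frac{d^{3/2}}{\sqrt2\,q_{\rm I}}\Big(\mathbb E[(s-\Delta)\varphi(T)]+o(1)\Big).\end{aligned}\tag{16}$$

To separate $\Delta$ from $T$, write $\Theta=d^{-1/2}\zeta\bar w+\sqrt{1-\zeta^2/d}\;\Theta'$. Given $(Q,v)$, the vector $\Theta'$ is uniform on the unit sphere of $\bar w^\perp$, and $\zeta$ is independent of $(Q,v,\Theta')$. Also
$$\mathbb E\big[(\bar w^\intercal Q^{-1}\Theta')^2\mid Q,v\big]\le\|Q^{-1}\|^2/(d-1).$$
Since $\|Q^{-1}\|=O_P(d)$, it follows that $\Theta^\intercal Q^{-1}\Theta-\Theta'^\intercal Q^{-1}\Theta'=O_P(1)$. Both terms are of order $d$. So replacing $\Theta$ by $\Theta'$ in $T$ gives a variable $T'$ that is independent of $\Delta$ and satisfies $T-T'\to0$ in probability. Hence
$$\mathbb E[(s-\Delta)\varphi(T)]=(s-s_*)\,\mathbb E\varphi(T')+o(1),$$
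and tightness gives $\liminf\mathbb E\varphi(T')>0$.

For $s\ne s_*$, the quantity (16) thus has the sign of $s-s_*$ and is of exact order $d^{-1/2}$. This exceeds the failure probability in (15). We conclude that $q_{\rm II}-q_{\rm I}=(s_*+o(1))d$. By (11),
$$(q_{\rm II}/q_{\rm I})^{d/2}\to\exp\Big(\frac{s_*L^2}8\Big)=\exp\Big(\frac12+\frac{ks_k}{4M_k}\Big).\tag{17}$$

*Step 3: the volumes.* By (12), $\mathcal V_{\rm II}/\mathcal V_{\rm I}=(q_{\rm II}/q_{\rm I})^{d/2}\sqrt{\hat\rho_0}$. So (13) and (17) give the convergence in probability.

Let $E$ be the event on which (13) fails for $\tau=0$. The Cauchy–Schwarz inequality and Lemma 2.6 give
$$\mathbb E\big[\sqrt{\det Q}\;\mathbb I_E\big]\le ed\,\sqrt{P(E)}\;\mathbb E\sqrt{\det Q}.$$
Since $0\le\hat\rho_0\le1$, it follows that $\mathbb E\sqrt{\det Q_{\rm II}}\sim\sqrt{a/d}\;\mathbb E\sqrt{\det Q}$. Together with (17), this proves the statement about expectations. ∎

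*Proof of Corollary 5.3.* Craig's (1991) formula states that
$$P(|\xi_0|>x)=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2t)}\,dt,\qquad x\ge0.$$
With (3), it gives for either method
$$P(U>h(z))=\frac2\pi\int_0^{\pi/2}\prod_i\big(1+\mu_i/\sin^2t\big)^{-1/2}\,dt.$$
Bound the integrand above by its value at $\pi/2$, and bound the integral below by restricting it to a neighborhood of $\pi/2$. Since $z\lambda_{i+1}\le\mu_i\le z\lambda_i$, Lemma 5.4(a) gives $\log P(U>h(z))\sim-L\sqrt z/2$.

By Lemma 5.4(c), $q_{\rm II}/q_{\rm I}\to1+\eta(\beta)$ as $\alpha\downarrow0$. The last claim follows because $Q_{\rm II}<Q_{\rm I}$ almost surely. ∎

## 6. SUMMARY OF INSIGHT AND POSTSCRIPT

(a) At a fixed batch fraction, full overlap lets OB-I work in every dimension at the price of a radius that is asymptotically $\sqrt e$ times the oracle's. Moving, reweighting or recentering the batches cannot lower this limit for the OB-I matrix.

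(b) The bound concerns the form of the Studentizing matrix, not the information in the batch estimates. Decorrelating the batch errors first, in the spirit of He and Lam (2024), gives Hotelling's ellipsoid in the Wiener limit. For fixed $d$, its relative volume tends to 1 as $b\to\infty$. Our results show that this change gains a factor $e^{d/2+o(d)}$ over fully overlapping OB-I.

(c) Neither OB-I nor OB-II dominates the other in expected volume. Under full overlap and in high dimension, the ranking depends on whether the limiting batch fraction divides the run.

(d) We have not treated finite-sample coverage error, mixtures of batch sizes, or non-Euclidean norms. Theorem 5.2 is asymptotic and does not locate the dimension at which the ranking reverses. The ranking for $d=1$ at conventional levels such as $\alpha=0.05$ is not settled here.

## References

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3, 224–294.

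Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 170–176.

Cheng, C., and Montanari, A. (2024). Dimension free ridge regression. *Annals of Statistics*, 52.

Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proc. IEEE MILCOM*.

Dereziński, M., Liang, F., Liao, Z., and Mahoney, M. W. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

Glynn, P. W., and Iglehart, D. L. (1990). Simulation output analysis using standardized time series. *Mathematics of Operations Research*, 15, 1–16.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50, 265–289.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics*, 1317, 84–106.

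He, S., and Lam, H. (2024). Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887.

Herman, M. R. (1983). Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.*, 58, 453–502.

Jeon, Y., Chu, Y., Pasupathy, R., and Shashaani, S. (2023). Uncertainty quantification using simulation output: batching as an inferential device. arXiv:2311.04159.

Marchenko, V. A., and Ostrovskii, I. V. (1975). A characterization of the spectrum of Hill's operator. *Math. USSR-Sbornik*, 26, 493–554.

Meketon, M. S., and Schmeiser, B. (1984). Overlapping batch means: something for nothing? *Proc. Winter Simulation Conference*.

Muñoz, D. F., and Glynn, P. W. (2001). Multivariate standardized time series for steady-state simulation output analysis. *Operations Research*, 49, 413–422.

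Su, Z., Pasupathy, R., Yeh, Y., and Glynn, P. W. (2024). Overlapping batch confidence intervals on statistical functionals constructed from time series: application to quantiles, optimization, and estimation. arXiv:2307.08609.

Zhu, Y., and Dong, J. (2021). On constructing confidence region for model parameters in stochastic gradient descent via batch means. arXiv:1911.01483.
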